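# Lifting Least-Squares Fits from Randomly Compressed Cubes: Side Õ(√F) Suffices for Rank-F Approximation of Well-Spread Tensors

Claude

*Autonomous unpublished manuscript*

A three-way tensor of rank $F$ with full column rank factors can be compressed at random to a cube of side $O(\sqrt F)$ without losing uniqueness of its decomposition. This article shows that cubes of almost the same size also capture the least-squares *approximation* problem, for tensors of any rank. The one assumption is that the energy of the tensor is spread over order $F$ singular directions in each mode. Then, with probability close to one, every $F$-term fit of a Gaussian cube of side $O(\epsilon^{-5}\sqrt F\log^2(F/\epsilon))$ can be lifted to an $F$-term fit of the big tensor. The squared error grows by at most $\epsilon$ times the energy of the tensor, and the two optimal errors agree to the same accuracy. No noise model, identifiability condition, or bound on the conditioning of the fit is needed. For fixed $\epsilon$ the side is optimal up to logarithmic factors, whereas earlier guarantees of this kind need side at least $F$. Less spread tensors are handled with larger cubes. The lifting can be carried out from data collected in one pass.

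## I. Introduction

Fitting a sum of $F$ rank-one terms to a three-way array is the basic computation of tensor analytics. When the array is very large, one would like to shrink it, fit the small array, and transfer the answer back. The question is how small the array can be made.

Sidiropoulos, Papalexakis and Faloutsos [1], building on [2], gave an answer for exactly low-rank data. Their PARACOMP architecture multiplies each mode by a random matrix. If the big tensor has rank $F$ and full column rank factors, the generic uniqueness theorem of [3] makes a 'replica' of side $O(\sqrt F)$ identifiable. Real data are not exactly of rank $F$, however, and what is computed in practice is a least-squares approximation. It is suggested in [1, Call-out #4] that approximating a replica roughly amounts to approximating the big tensor. The supporting calculation concerns one fixed rank-one term. It does not rule out fits that exploit the particular compression matrices.

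Rigorous guarantees for approximation need much larger replicas. Tucker compression, randomized or not [4], keeps a subspace for each factor matrix, and so needs side $F$ to accommodate full column rank factors. Projection-cost preserving sketches [5], applied mode by mode, give relative error at side $O(F/\epsilon^2)$. The approximation algorithms of [6], [7] also search in subspaces of dimension at least $F$, and take time exponential in $F^2$. The modewise embeddings of [8] treat subspaces fixed before the compression is drawn, and recent modewise recovery results such as [9] concern multilinear rank. For matrices the barrier at $F$ is real, since any matrix of side $F$ has a perfect rank-$F$ fit.

This article breaks that barrier for tensors. Call a tensor of norm at most one *$r$-spread* if the fourth powers of the singular values of each unfolding sum to at most $1/r$. For $1\le r\le F$, put

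$$\mu=\max\Big(\sqrt F,\frac Fr\Big),\qquad L_0(F,r)=\min\Big(\frac{F\mu}{r},\sqrt{F\mu}\Big).\tag{1}$$

Theorem 3 shows that, for an $r$-spread tensor, a Gaussian cube of side $L_0$ times a factor $O(\epsilon^{-5}\log^2(F/\epsilon))$ preserves the rank-$F$ least-squares problem to additive error $\epsilon$.

| Spread | $L_0(F,r)$ |
|---|---|
| $r$ of order $F$ | order $\sqrt F$ |
| $F^{3/4}\le r\le F$ | $F^{3/2}/r$ |
| $F^{1/2}\le r\le F^{3/4}$ | $F^{3/4}$ |
| $1\le r\le F^{1/2}$ | $F/\sqrt r$ |

The guarantee covers all fits of the cube at once, including local minima and fits with huge, nearly cancelling terms. The lifted fit again has $F$ terms. A side larger than $\mu$ is necessary, so the spread assumption cannot be dropped, and the first row is optimal up to logarithms. In the intermediate range a gap between $\mu$ and $L_0$ remains. Unlike the bounds in [5], [7], ours is additive rather than relative.

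The proof has two ingredients. First, any fit can be altered on a few slabs so that its rank-one matrices span a 'flat' subspace. This is a two-sided matrix version of the leverage reweighting of [10], computed by an iteration in the style of operator scaling [11]. Second, flat subspaces survive a further compression, used only in the analysis, after which there are few enough of them for a union bound. This step adapts sketched regression [12] and the ghost sample idea of [13].

**Notation:** Tensors are real and written in calligraphic letters. $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_2$ the spectral norm, $\circ$ the outer product, and $*$ the entrywise product. $\mathbf I$ is an identity matrix, and $\preceq$ is the semidefinite order. $X_{(i)}$ is the unfolding of $\mathcal X$ with rows indexed by mode $i$, and $\mathcal X\times_iU$ is the result of applying $U^T$ to mode $i$. Throughout, $0<\epsilon\le1/2$ and $\ell=\log(eF/\epsilon)$. We write $x\lesssim y$ for $x=O(y)$.

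An estimate holds *typically* if, for any $\eta>0$, it holds with probability at least $1-\eta$ once the constant $c$ in its hypothesis is large enough. Here $c$ and the implied constants may depend on $\eta$ and on implied constants in the hypotheses, and on nothing else. A bounded number of typical estimates hold together typically.

## II. Tensor Decomposition Preliminaries

**Fits:** An *$F$-term fit* is a tensor $\mathcal T=\sum_{f=1}^Fa_f\circ b_f\circ c_f$, given with its factor matrices $A,B,C$. Let

$$e_F(\mathcal X)=\inf_{\mathcal T}\|\mathcal X-\mathcal T\|^2 .$$

The infimum need not be attained.

**Conditional least squares:** For $\mathcal X$ of size $I\times J\times K$ and a subspace $Z$ of $J\times K$ matrices, with orthogonal projector $P_Z$, let

$$d(\mathcal X,Z)=\|X_{(1)}(\mathbf I-P_Z)\|^2 .$$

If $Z=\operatorname{span}\{b_f\circ c_f\}$, this is the least squared error attainable by choosing $A$ with $B,C$ held fixed.

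**Flat subspaces:** Let $\{Z_f\}$ be an orthonormal basis of $Z$. The *marginals* of $Z$ are

$$\Lambda_2=\sum_fZ_fZ_f^T,\qquad \Lambda_3=\sum_fZ_f^TZ_f .$$

They do not depend on the basis, and each has trace $\dim Z$. We call $Z$ *$\alpha$-flat* if both are $\preceq\alpha\mathbf I$.

**Known tools:** A *compression matrix of side $L$* has $L$ columns and independent $N(0,1/L)$ entries.

**Theorem 1:** [14], [15, Theorem 6.2.1] If $M\ge n\ge2$, then $M$ real polynomials of degree at most $k$ in $n$ variables realize at most $(50kM/n)^n$ sign patterns in $\{-,0,+\}^M$.

**Lemma 1:** [16] For $a_i\ge0$ and independent standard normal $g_i$,
$$\Pr\Big[\sum_i a_i(g_i^2-1)\le-2\|a\|\sqrt t\Big]\le e^{-t}.$$

**Lemma 2:** [17, Proposition 10.1], [18, Theorem 4.7.1] Let $U$ be a compression matrix of side $L$. For fixed $H$, we have $E\|HU\|_2\le\|H\|_2+\|H\|/\sqrt L$. If $Q$ has $k\le L$ orthonormal columns, then $E\|Q^TUU^TQ-\mathbf I\|_2\lesssim\sqrt{k/L}$.

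**Lemma 3:** [19] Let $S_1,\dots,S_m$ be independent positive semidefinite $F\times F$ matrices with $ES_l=\mathbf I$ and $ES_l^2\preceq v\mathbf I$. Their average is $\succeq\mathbf I/2$ except with probability at most $Fe^{-m/(8v)}$.

Lemma 3 is [19, Corollary 3.7] applied to $\mathbf I-S_l$ at $\theta=1/(2v)$, using $e^{-x}\le1-x+x^2/2$ for $x\ge0$.

Finally, for fixed matrices $H_{jk}$, the Gaussian fourth moment formula and Cauchy–Schwarz give

$$E\Big\|\sum_{j,k}g_jg_kH_{jk}-\sum_jH_{jj}\Big\|^2\le2\sum_{j,k}\|H_{jk}\|^2.\tag{2}$$

## III. Tensor Compression

Let $U,V,W$ be independent compression matrices of side $L$, and form the replica

$$\mathcal Y=\mathcal X\times_1U\times_2V\times_3W .$$

Compression maps $F$-term fits to $F$-term fits. Two questions arise:

1) Does a good fit of $\mathcal X$ remain good after compression?
2) Can every good fit of $\mathcal Y$ be turned into a good fit of $\mathcal X$?

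The first is settled by a moment calculation, which also tracks the spread. Put $\rho_i(\mathcal X)=\|X_{(i)}X_{(i)}^T\|^2\le\|\mathcal X\|^4$. Thus $\mathcal X$ is $r$-spread when $\|\mathcal X\|\le1$ and $\rho_1,\rho_2,\rho_3\le1/r$.

**Lemma 4:** Let $\mathcal X$ be fixed and $\mathcal X'=\mathcal X\times_1U$. Then $\|\mathcal X'\|^2$ has mean $\|\mathcal X\|^2$ and variance at most $2\|\mathcal X\|^4/L$. Moreover,

$$E\rho_1(\mathcal X')\le\rho_1(\mathcal X)+\frac{2\|\mathcal X\|^4}{L},\qquad E\rho_2(\mathcal X')\le\rho_2(\mathcal X)+\frac{2\rho_3(\mathcal X)}{L}.$$

The same holds with the modes permuted.

*Proof:* Let $\Sigma=X_{(1)}X_{(1)}^T$. The diagonal entries of $U^T\Sigma U$ are independent, with mean $\|\mathcal X\|^2/L$ and variance $2\rho_1/L^2$. The off-diagonal entries have second moment $\rho_1/L^2$. This proves the statements on the norm and on $\rho_1$.

Let $X_j=\mathcal X(j,:,:)$. The matrix $X'_{(2)}X_{(2)}'^T$ is an average of $L$ independent copies of $\sum g_jg_kX_jX_k^T$. Apply (2), noting that $\sum_{j,k}\|X_jX_k^T\|^2=\|\sum_jX_j^TX_j\|^2=\rho_3$. ∎

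Compressing the residual of a fixed, nearly optimal fit now shows that, for $\|\mathcal X\|\le1$, typically

$$e_F(\mathcal Y)\le e_F(\mathcal X)+O(L^{-1/2}).\tag{3}$$

From here on, fix $1\le r\le F$ and define $\mu,L_0$ by (1). Note that $\sqrt F\le\mu\le L_0$ and $1/r\le\mu/F$. Call a tensor *admissible in mode $i$* if

$$\|\mathcal X\|\lesssim1,\qquad\rho_1,\rho_2,\rho_3\lesssim\mu/F,\qquad\rho_i\lesssim1/r.\tag{4}$$

An $r$-spread tensor is admissible in every mode. For $n\ge\mu$ we have $1/n\le\mu/F$ and $(\mu/F)/n\le1/r$. Lemma 4 and Markov's inequality therefore give the following.

**Remark 1:** Compressing any one mode to side $n\ge\mu$ typically preserves the first two bounds in (4). If that mode is not $i$, it typically preserves the third as well.

> **Call-out #1: Which tensors are spread?** A unit-norm tensor is $r$-spread whenever no singular direction of an unfolding carries more than $1/r$ of its energy. Suppose that a tensor has $R\ge F$ terms, and that its factor matrices have full column rank and condition numbers at most $\chi$. Its unfoldings have $R$ nonzero singular values, within a factor $\chi^3$ of each other. After normalization it is therefore $(R/\chi^6)$-spread. Spread of order $F$ is thus a quantitative counterpart of the full column rank hypothesis of [1]. It constrains only the unfoldings, and puts no upper limit on the tensor rank.

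> **Call-out #2: Why the second question is harder.** Given $B,C$, one would like to undo the compression of mode 1 by solving for $A$. For a single pair $B,C$, Lemma 1 bounds the probability that this loses $\epsilon$ by $\exp(-\Omega(\epsilon^2Lr))$. But the pair has $F(J+K)$ parameters. That is already too many when $J=K=L$, and $J$ or $K$ is unbounded once another mode has been restored. We will show that, for flat subspaces, only about $F\mu$ parameters matter, whatever $J$ and $K$ are.

## IV. Stepping-stone results

We first show that any span of rank-one matrices can be flattened by shrinking a few directions.

**Lemma 5:** Let $B$ and $C$ each have $F$ linearly independent unit columns, let $\alpha\ge2$, and put $\Delta=-\log(\det B^TB\,\det C^TC)$. There are positive definite $\Omega,\Theta\preceq\mathbf I$ such that

- $\mathbf I-\Omega$ and $\mathbf I-\Theta$ have rank at most $4F/\alpha$;
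- the matrices $\Omega^{1/2}b_f\circ\Theta^{1/2}c_f$ span a $4\alpha$-flat subspace;
- their Gram matrix has smallest eigenvalue at least $e^{-2\Delta-1}$.

They are found in at most $10\Delta+1$ cycles of the iteration below.

*Proof:* The Gram matrix is $G=(B^T\Omega B)*(C^T\Theta C)$. For a positive definite $F\times F$ matrix $M$, put

$$H_2(\Theta,M)=B\,(M*C^T\Theta C)\,B^T,\qquad H_3(\Omega,M)=C\,(M*B^T\Omega B)\,C^T .$$

These are monotone in each argument, by the Schur product theorem, and

$$\operatorname{Tr}MG=\operatorname{Tr}\Omega H_2=\operatorname{Tr}\Theta H_3 .$$

When $M=G^{-1}$, the marginals of the span are $\Omega^{1/2}H_2\Omega^{1/2}$ and $\Theta^{1/2}H_3\Theta^{1/2}$.

Consider the potential

$$\Psi=\alpha\log(\det\Omega\det\Theta)+\log\det M-\operatorname{Tr}MG+F .$$

Start from $\Omega=\mathbf I$, $\Theta=\mathbf I$, $M=G^{-1}$. There $\Psi=-\log\det G\ge0$, by Hadamard's inequality. For $\Omega\preceq\mathbf I$, eigenvalue interlacing gives $\det B^T\Omega B\ge\det B^TB\det\Omega$, and likewise for $C$. Oppenheim's inequality, $\det(P*Q)\ge\det P\det Q$ for positive semidefinite $P,Q$ [20], then gives

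$$\log\det G\ge\log(\det\Omega\det\Theta)-\Delta.\tag{5}$$

Since $M=G^{-1}$ maximizes $\Psi$ over $M$, it follows that

$$\Psi\le(\alpha-1)\log(\det\Omega\det\Theta)+\Delta\le\Delta.\tag{6}$$

Let $\phi(x)=\min(1,\alpha/x)$, with $\phi(0)=1$, act on eigenvalues. One cycle consists of the updates

$$\Omega'=\phi\big(H_2(\Theta,M)\big),\qquad\Theta'=\phi\big(H_3(\Omega',M)\big),\qquad M'=G(\Omega',\Theta')^{-1}.$$

Write $\delta(P,Q)=\sum(x-1-\log x)$, summed over the eigenvalues $x$ of $Q^{-1}P$. The first update increases $\Psi$ by

$$\alpha\,\delta(\Omega,\Omega')+\operatorname{Tr}\big[(\alpha\Omega'^{-1}-H_2)(\Omega'-\Omega)\big].$$

The matrix $\alpha\Omega'^{-1}-H_2$ is positive semidefinite, and $\Omega'$ is the identity on its range. Since $\Omega\preceq\mathbf I$, the trace is nonnegative. Likewise, the second update gains at least $\alpha\,\delta(\Theta,\Theta')$. The third gains exactly $\delta(M,M')$.

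By (6), one of the first $\lfloor10\Delta\rfloor+1$ cycles gains at most $1/10$. Stop at the first such cycle. The inequality $x-1-\log x\le1/10$ forces $1/2\le x\le2$. Hence $\Theta'$ and $M'$ are within a factor 2 of $\Theta$ and $M$ in the semidefinite order.

The new marginal $\Lambda_2$ is therefore within a factor 4 of $\Omega'^{1/2}H_2(\Theta,M)\Omega'^{1/2}$. The eigenvalues of the latter are $\min(x,\alpha)$, where $x$ runs over those of $H_2(\Theta,M)$. Consequently

$$\Lambda_2\preceq4\alpha\mathbf I,\qquad\alpha\operatorname{rank}(\mathbf I-\Omega')\le4\operatorname{Tr}\Lambda_2=4F .$$

The same argument applies to $\Theta'$, and we return $\Omega',\Theta'$.

Finally, $\Psi\ge0$ and (6) give $\log(\det\Omega'\det\Theta')\ge-\Delta$, so $\det G\ge e^{-2\Delta}$ by (5). As $\operatorname{Tr}G\le F$, any $F-1$ eigenvalues of $G$ have product at most $e$. This gives the last assertion. ∎

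Flattening costs little when the tensor being fitted is spread, however large the terms of the fit may be.

**Lemma 6:** Let $0\preceq\Omega,\Theta\preceq\mathbf I$ each differ from $\mathbf I$ by rank at most $s$. For any tensors $\mathcal Y,\mathcal T$,

$$\|\mathcal Y-\mathcal T\times_2\Omega^{1/2}\times_3\Theta^{1/2}\|^2\le\|\mathcal Y-\mathcal T\|^2+\sqrt{s\rho_2(\mathcal Y)}+\sqrt{s\rho_3(\mathcal Y)} .$$

*Proof:* In the eigenbases of $\Omega$ and $\Theta$, each entry $t$ of $\mathcal T$ is multiplied by some $w\in[0,1]$. By convexity,

$$(y-wt)^2\le w(y-t)^2+(1-w)y^2 .$$

We have $w=1$ outside $s$ slabs of mode 2 and $s$ slabs of mode 3. The energy of $\mathcal Y$ in $s$ slabs of mode $i$ is at most the sum of the $s$ largest eigenvalues of $Y_{(i)}Y_{(i)}^T$, which is at most $\sqrt{s\rho_i(\mathcal Y)}$. ∎

Next, regression on one fixed flat subspace survives compression of modes 2 and 3.

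**Lemma 7:** Fix $\mathcal X$ and an $\alpha$-flat subspace $Z$ of dimension at most $F$, where $\alpha\ge\sqrt F$. Let $V',W'$ be independent compression matrices of side $m\ge c(\alpha\ell/\epsilon+\epsilon^{-2})$. Put $\mathcal X'=\mathcal X\times_2V'\times_3W'$ and $Z'=V'^TZW'$. Then, typically,

$$(1-\epsilon)\,d(\mathcal X,Z)\le d(\mathcal X',Z')\le(1+\epsilon)\,d(\mathcal X,Z).$$

*Proof:* Let $\mathcal R$ be the residual of $\mathcal X$ after regression on $Z$. Replacing $\mathcal X$ by $\mathcal R$ changes neither value of $d$. The upper bound follows from Lemma 4 applied to $\mathcal R$.

For the lower bound, first compress mode 2 only. Let $\{Z_f\}$ be an orthonormal basis of $Z$, let $M_j$ be the matrix with columns $Z_f(j,:)^T$, and put $R_j=\mathcal R(:,j,:)^T$. Then

$$\sum_jM_j^TM_j=\mathbf I,\qquad\sum_jM_jM_j^T=\Lambda_3\preceq\alpha\mathbf I,\qquad\sum_jM_j^TR_j=0 .$$

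Write $M(g)=\sum g_jM_j$ and $R(g)=\sum g_jR_j$. Let $\Gamma$ and $N$ be the averages of $M(g)^TM(g)$ and $M(g)^TR(g)$ over the $m$ columns $g$ of $\sqrt m\,V'$. When $\Gamma$ is invertible, the normal equations give

$$d(\mathcal X\times_2V',V'^TZ)=\|\mathcal R\times_2V'\|^2-\operatorname{Tr}N^T\Gamma^{-1}N.\tag{7}$$

For a unit vector $x$, inequality (2) gives

$$E\|M(g)^TM(g)x\|^2\le1+2\sum_{j,k}\|M_j^TM_kx\|^2\le1+2\alpha .$$

So $\Gamma\succeq\mathbf I/2$ typically, by Lemma 3. Again by (2),

$$E\|N\|^2\le\frac2m\sum_{j,k}\|M_j^TR_k\|^2\le\frac{2\alpha}{m}\|\mathcal R\|^2 .$$

Together with Lemma 4, this shows that (7) is typically at least $(1-\epsilon/2)\|\mathcal R\|^2$. Only the marginal of the uncompressed mode was used.

The basis $\{V'^TZ_f\}$ has Gram matrix $\Gamma\succeq\mathbf I/2$. Hence the mode-2 marginal of $V'^TZ$ is $\preceq2V'^T\Lambda_2V'$. By Lemma 2, its spectral norm is typically $\lesssim\alpha+F/m\lesssim\alpha$. Condition on $V'$ and repeat the argument for mode 3. ∎

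When modes 2 and 3 are short, a union bound over all spans of rank-one matrices is affordable.

**Lemma 8:** Fix $\mathcal X$ of size $I\times m\times m$, with $\|\mathcal X\|\lesssim1$ and $F\le m^2$. Put $D=Fm\log(2m/\epsilon)$. Let $U$ be a compression matrix of side

$$L\ge c\,\epsilon^{-2}\big(1+\min(\rho_1(\mathcal X)D,\sqrt D)\big).$$

Typically, every subspace $Z$ spanned by at most $F$ rank-one matrices satisfies

$$d(\mathcal X\times_1U,Z)\ge d(\mathcal X,Z)-O(\epsilon).$$

*Proof:* We first build a net of projectors. Suppose that $Z$ has a basis of $F'\le F$ rank-one matrices. Each entry of $P_Z$ has the form $p/q$, where $q>0$ is the Gram determinant and $p,q$ have degree at most $4F'$ in the $2F'm$ factor entries. Apply Theorem 1 to the $O(m^6/\epsilon)$ polynomials $p-tq$, where $t$ runs over a grid of spacing $\epsilon/m^2$ covering $[-1,1]$. Summing over $F'$, there are $e^{O(D)}$ sign patterns. Two projectors with the same pattern differ by at most $\epsilon$ in Frobenius norm. So the projectors $P=\mathbf I-P_Z$ have an $\epsilon$-net of size $e^{O(D)}$.

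Let $H=X_{(1)}$, and suppose first that $L\ge c\epsilon^{-2}\rho_1D$. For fixed $P$,

$$\|U^THP\|^2=\frac1L\sum_{l=1}^L\sum_i\lambda_ig_{il}^2,$$

where the $g_{il}$ are independent standard normal and the $\lambda_i$ are the eigenvalues of $HPH^T$. Since $\sum\lambda_i^2\le\rho_1$, Lemma 1 shows that this is below $\|HP\|^2-\epsilon$ with probability at most $\exp(-\epsilon^2L/(4\rho_1))$. Take a union bound over the net. Passing from the net to all $P$ costs at most $\epsilon(\|H\|^2+\|U^TH\|^2)$, which is typically $O(\epsilon)$.

Suppose instead that $L\ge c\epsilon^{-2}\sqrt D$. Let $Q$ contain the $k=\lceil\epsilon^2L\rceil$ leading left singular vectors of $H$, or all of them if there are fewer. Put $H'=QQ^TH$ and $H''=H-H'$. Then $\|H''H''^T\|^2\lesssim1/k$, so the first case applies to $H''$. Also, for all $P$,

$$\big|\|U^TH'P\|^2-\|H'P\|^2\big|\le\|Q^TUU^TQ-\mathbf I\|_2\,\|H\|^2,$$

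$$|\langle U^TH'P,\,U^TH''P\rangle|\le\|H\|\,\|Q^TUU^TH''\| .$$

The first bound is typically $O(\epsilon)$ by Lemma 2. So is the second, because $Q^TU$ and $U^TH''$ are independent, which gives $E\|Q^TUU^TH''\|^2\le(k/L)\|H''\|^2$. Add the three contributions and use $\|HP\|^2=\|H'P\|^2+\|H''P\|^2$. ∎

## V. Main results

We now remove the restriction on the lengths of modes 2 and 3. Set

$$\alpha=\mu/\epsilon^2,\qquad L\ge c\,\epsilon^{-5}\ell^2L_0(F,r).\tag{8}$$

**Theorem 2:** Let $\mathcal X$ be a fixed tensor of any size that is admissible in mode 1, and assume (8). Typically, every $4\alpha$-flat subspace $Z$ spanned by at most $F$ rank-one matrices satisfies

$$d(\mathcal X,Z)\le d(\mathcal X\times_1U,Z)+O(\epsilon).$$

*Proof:* Draw auxiliary compression matrices $V',W'$ of side $m=\lceil c'\alpha\ell/\epsilon\rceil$, independently of $U$. Choose the absolute constant $c'\ge1$ so that Lemma 7, for $4\alpha$-flat subspaces, fails with probability at most $1/4$.

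Let $\mathcal X'=\mathcal X\times_2V'\times_3W'$. By Remark 1, typically $\|\mathcal X'\|\lesssim1$ and $\rho_1(\mathcal X')\lesssim1/r$. The quantity $D$ of Lemma 8 satisfies $D\lesssim F\mu\ell^2\epsilon^{-3}$, so (8) implies the hypothesis of that lemma. Thus, given $\eta$, the conclusion of Lemma 8 for $\mathcal X'$ fails with probability at most $\eta/4$ over $(U,V',W')$.

By Markov's inequality, with probability at least $1-\eta$ the matrix $U$ is such that the conditional failure probability over $(V',W')$ is at most $1/4$. Fix such a $U$. This choice does not involve any particular $Z$.

Now let $Z$ be any subspace as in the statement. It may depend on $U$, but it does not depend on $V',W'$. Apply Lemma 7 to $(\mathcal X,Z)$ and to $(\mathcal X\times_1U,Z)$. The three failure probabilities sum to at most $3/4$, so some $(V',W')$ satisfies all three conclusions. As $Z'=V'^TZW'$ is spanned by at most $F$ rank-one matrices,

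$$\begin{aligned}(1-\epsilon)\,d(\mathcal X,Z)&\le d(\mathcal X',Z')\\&\le d(\mathcal X'\times_1U,Z')+O(\epsilon)\\&\le(1+\epsilon)\,d(\mathcal X\times_1U,Z)+O(\epsilon).\end{aligned}$$

Divide by $1+\epsilon$ and use $d(\mathcal X,Z)\lesssim1$. ∎

Theorem 2 lets us undo the compression one mode at a time. Let $\mathcal X$ be $r$-spread, and consider the chain

$$\mathcal X_0=\mathcal X,\qquad\mathcal X_1=\mathcal X_0\times_3W,\qquad\mathcal X_2=\mathcal X_1\times_2V,\qquad\mathcal X_3=\mathcal X_2\times_1U=\mathcal Y .$$

By Remark 1, typically all four tensors satisfy the first two bounds in (4), and each of the first three is admissible in the mode that is compressed next. Each compression matrix is independent of the tensor it acts on. Hence the conclusion of Theorem 2 typically holds at all three links, with the modes permuted. At each link we apply it after appending $F$ zero slabs in each of the two other modes, which does not affect (4). Fix an outcome for which all of this and (3) hold.

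Let $\mathcal T$ be any $F$-term fit of $\mathcal X_3$, and put $\kappa=2+\sum_f\|a_f\circ b_f\circ c_f\|$. A *lifting step* has three parts.

1) **Perturb.** Scale the $b_f$ and $c_f$ to unit length, writing any zero term with $a_f=0$. Let $\tau=\epsilon/\kappa^2$, and let $\mathbf e_f$ be the $f$-th coordinate vector of $\mathbb R^F$. Using the appended coordinates, replace $b_f$ by $(\sqrt{1-\tau^2}\,b_f,\ \tau\mathbf e_f)$, and likewise $c_f$. The fit moves by $O(\tau\kappa)$ and its residual has norm $O(\kappa)$, so the squared error changes by $O(\epsilon)$. Now $B$ and $C$ have full column rank, with $\Delta\le4F\log(1/\tau)$.

2) **Flatten.** Apply Lemma 5, and let $Z$ be the resulting $4\alpha$-flat span. We have $s=4F/\alpha$ and $\rho_2(\mathcal X_3),\rho_3(\mathcal X_3)\lesssim\mu/F$, so Lemma 6 gives
$$d(\mathcal X_3,Z)\le\|\mathcal X_3-\mathcal T\|^2+O(\epsilon).$$

3) **Regress.** Keep the flattened $B,C$, and solve for $A$ by linear least squares against $\mathcal X_2$. By Theorem 2, the squared error is
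$$d(\mathcal X_2,Z)\le d(\mathcal X_3,Z)+O(\epsilon).$$
Delete the appended coordinates, which cannot increase the error.

The result is an $F$-term fit of $\mathcal X_2$ whose squared error is at most $\|\mathcal X_3-\mathcal T\|^2+O(\epsilon)$. Two more lifting steps, in modes 2 and 3, give a fit $\mathcal T^\uparrow$ of $\mathcal X$.

The eigenvalue bound in Lemma 5 shows that one step produces a fit with $\log\kappa'\lesssim F\log(\kappa/\epsilon)$. The three steps therefore use $O(F^3\log(\kappa/\epsilon))$ cycles in all. Dividing $\epsilon$ by a constant, we have proved the following.

**Theorem 3:** For every $\eta>0$ there is a constant $c$ with the following property. Let $1\le r\le F$ and $0<\epsilon\le1/2$. Let $\mathcal X$ be an $r$-spread three-way tensor of any size and any rank, and let $\mathcal Y$ be its Gaussian replica of side

$$L\ge c\,\epsilon^{-5}\log^2(eF/\epsilon)\,L_0(F,r).$$

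With probability at least $1-\eta$, both of the following hold.

(a) For every $F$-term fit $\mathcal T$ of $\mathcal Y$, the lifted $F$-term fit satisfies
$$\|\mathcal X-\mathcal T^\uparrow\|^2\le\|\mathcal Y-\mathcal T\|^2+\epsilon .$$
It is computed with three linear regressions and $O(F^3\log(\kappa/\epsilon))$ cycles of Lemma 5.

(b) $|e_F(\mathcal Y)-e_F(\mathcal X)|\le\epsilon$.

Here (b) follows from (a) and (3). In particular, a fit within $\gamma$ of optimal for the replica lifts to a fit within $\gamma+2\epsilon$ of optimal for the big tensor. Part (a) does not depend on how $\mathcal T$ was found. The error that a heuristic achieves on the replica is therefore an upper bound, to within $\epsilon$, on the error of its lift.

The next claim shows how far the side could be reduced.

**Claim 1:** For all integers $1\le r\le F$ there is an $r$-spread $\mathcal X$ with $e_F(\mathcal X)\ge1/2$, such that $e_F(\mathcal Y)=0$ for every replica of side $L\le\mu$.

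*Proof:* Let $n\ge2F$ be a multiple of $r$. Let $\mathcal X$ have size $r\times n\times n$, with $\mathcal X(i,j,k)=n^{-1/2}$ if $j=k\equiv i\pmod r$, and zeros elsewhere. Then $\|\mathcal X\|=1$, $\rho_1=1/r$ and $\rho_2=\rho_3=1/n$. The mode-2 unfolding has $n$ equal singular values, so $e_F(\mathcal X)\ge1-F/n\ge1/2$.

The mode-1 slabs of $\mathcal Y$ lie in the span of $\min(r,L)$ matrices of size $L\times L$. Hence $\operatorname{rank}\mathcal Y\le L\min(r,L)$, which is at most $F$ when $L\le\mu$. ∎

**Remark 2:** For fixed $\epsilon$, Theorem 3 and Claim 1 match up to $\log^2F$ when $r$ is of order $F$, and also when $r$ is bounded. In between we do not determine the optimal side. We always have $L_0\le F/r^{1/3}$, so any spread that is a positive power of $F$ permits a side polynomially smaller than $F$.

### A. Tensors with dominant slabs

Without a spread assumption, the possible overfitting can be attributed to the leading singular directions. For an integer $s$, let $\mathcal X^{(s)}$ be $\mathcal X$ with the $s$ leading left singular vectors of each unfolding projected out of the corresponding mode.

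**Theorem 4:** Let $\mathcal X$ be any three-way tensor with $\|\mathcal X\|\le1$. Let $1\le s\le F$, and assume (8) with $r=s$. Typically,

$$e_F(\mathcal X)-\epsilon-O\big(\|\mathcal X-\mathcal X^{(s)}\|\big)\le e_F(\mathcal Y)\le e_F(\mathcal X)+\epsilon .$$

If $s\le F^{3/4}$, then typically also $e_F(\mathcal Y)\ge e_F(\mathcal X^{(s)})-\epsilon$.

*Proof:* The upper bound is (3). Each unfolding of $\mathcal X^{(s)}$ has squared spectral norm at most $1/s$, so $\mathcal X^{(s)}$ is $s$-spread and Theorem 3 applies to it. By Lemma 4, the replica of $\mathcal X-\mathcal X^{(s)}$ typically has norm $O(\|\mathcal X-\mathcal X^{(s)}\|)$. The first lower bound follows because $\sqrt{e_F}$ is 1-Lipschitz and all tensors involved have norm $O(1)$.

For the last assertion we may assume $\mathcal X^{(s)}\ne0$. If $s\le F^{3/4}$, then $s\le L_0(F,s)$, so $s/L\le\epsilon/c$. Let $Q$ contain the $s$ leading singular vectors of mode 1. Let the $L-s$ columns of $O_1$ be an orthonormal basis of the orthogonal complement of the range of $U^TQ$, chosen as a function of $U^TQ$. Then

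$$UO_1=(\mathbf I-QQ^T)UO_1,$$

and $O_1$ is independent of $(\mathbf I-QQ^T)U$. Define $O_2,O_3$ in the same way.

It follows that $\mathcal Y\times_1O_1\times_2O_2\times_3O_3$ is distributed as $(1-s/L)^{3/2}$ times a Gaussian replica of $\mathcal X^{(s)}$ of side $L-s$. Multiplication by the $O_i$ cannot increase $e_F$. Apply Theorem 3 with $\epsilon/2$. ∎

For example, fix $\epsilon$ and take $s=\lfloor\sqrt F\rfloor$ and a side of order $F^{3/4}\log^2F$. For any tensor, a good $F$-term fit of the replica then implies an almost equally good $F$-term fit of the tensor outside $\sqrt F$ directions per mode.

## VI. One-pass implementation

As described, the regressions read $\mathcal X_2$, $\mathcal X_1$ and $\mathcal X_0$. They can be run on sketches instead, so that the raw data may be discarded, as in [1].

**Compression:** Let $G_1,G_2,G_3$ be further independent Gaussian matrices with $q=\lceil cF/\epsilon\rceil$ columns. Store $\mathcal Y$ together with the three matrices

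$$(X_2)_{(1)}G_1,\qquad(X_1)_{(2)}G_2,\qquad(X_0)_{(3)}G_3,$$

where the unfoldings include the appended zeros. All four arrays are linear in $\mathcal X$. Machines that hold different entries and share the random matrices can compute their contributions separately and add them.

**Decomposition:** Compute an $F$-term fit $\mathcal T$ from $\mathcal Y$ alone, by any method.

**Recovery of factor matrices:** Perform the three lifting steps. In the regression for mode $i$, minimize the norm of the residual unfolding multiplied by $G_i$.

**Claim 2:** Under the hypotheses of Theorem 3, this procedure typically returns an $F$-term fit of $\mathcal X$ with squared error at most $\|\mathcal Y-\mathcal T\|^2+2\epsilon$. Apart from the random matrices, it retains $L^3+O((I+J+K)F/\epsilon)$ numbers from the data.

*Proof:* The subspace $Z$ used in mode $i$ is independent of $G_i$. Let $Q$ be an orthonormal basis of it, and let $R$ be the residual unfolding of the exact regression. The sketched regression has excess squared error $\|RG_i(Q^TG_i)^\dagger\|^2$. Since $RQ=0$, the matrices $RG_i$ and $Q^TG_i$ are independent. By [17, Propositions 10.1 and 10.2], the expected excess is $\|R\|^2F/(q-F-1)$.

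As $\|R\|\lesssim1$, the three excesses typically total at most $\epsilon$. The rest of the analysis is unchanged, because each lifting step is valid for every input fit. ∎

**Remark 3:** Fix $\epsilon$, let $r$ be of order $F$, and let $F\le I\le J\le K$. The storage is then $O(KF)$. This is the gain of order $IJ/F$ obtained in [1] for exactly low-rank data, and only one replica has to be decomposed.

**Remark 4:** We do not give a polynomial-time method for fitting the replica. The worst-case search is nevertheless much smaller than before. Once $\mathcal Y$ is rounded, deciding whether $e_F(\mathcal Y)<t$ is a question about one polynomial of degree six in $3FL$ variables, which takes time $2^{O(FL)}$ [21]. For fixed $\epsilon$ and spread of order $F$, this estimates $e_F(\mathcal X)$ to additive error $O(\epsilon)$ in time $2^{O(F^{3/2}\log^2F)}$ after compression. The exponent is at least of order $F^2$ in [6], [7], which need no spread assumption.

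## VII. Summary and Take-Home Points

**Summary:** For well-spread three-way tensors, the rank-$F$ least-squares problem is preserved, to small additive error, by random compression to side nearly $\sqrt F$. Every fit of the replica lifts to the big tensor through flattening and linear regression.

**Take-home points:**

1) The correspondence between compressed and uncompressed least squares suggested in [1] holds for tensors with spread of order $F$, at the replica size of [1] up to logarithmic and accuracy factors. Without a spread assumption it is false at that size.

2) The guarantee does not require the tensor to have low rank, or the fit to be unique, optimal or well conditioned.

3) For these tensors and fixed accuracy, one pass and $O((I+J+K)F)$ stored numbers suffice. The only hard computation takes place on a cube with about $F^{3/2}$ entries.

4) For intermediate spread, the optimal side lies between $\max(\sqrt F,F/r)$ and $L_0(F,r)$, up to logarithms. Closing this gap is left open.
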